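# A Short Proof of the Verification–Scheduling Equivalence for Robust Intersection Supervisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Ahn, Rizzi, Colombo and Del Vecchio: verifying that collisions at an intersection can be avoided, despite measurement errors, disturbances and uncontrolled vehicles, is equivalent to an Inserted Idle-Time scheduling problem. The setting is theirs, with one conflict area, order-preserving vehicles that never reverse, and well-defined scheduling parameters. We state one condition that the original proof uses tacitly, namely that every position between the lower and upper estimates can occur. We also amend one convention for vehicles that start on the edge of the intersection and can wait there. Examples show that the statement fails if either adjustment is omitted. The proof consists of two inclusions between time intervals of a single vehicle. It does not order the vehicles, and it dispenses with the original hypotheses of continuity in the input and path-connectedness of the input space.

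## 1 Introduction

A supervisor at a road intersection should take control from human drivers only when a collision would otherwise become unavoidable. It must therefore decide repeatedly whether some input signal keeps the vehicles apart at all future times. This *verification problem* ranges over a space of functions, so it is useful to replace it by a problem with one real variable per vehicle.

Giving the vehicles disjoint periods of occupancy is a standard way to coordinate an intersection (Kowshik et al. (2011); Campos et al. (2017)). Colombo and Del Vecchio (2012) showed that verification is equivalent to a scheduling problem of this kind. Bruni et al. (2013) added disturbances and measurement errors, and Ahn et al. (2014) represented uncontrolled vehicles by inserted idle-times. Theorem 1 of Ahn et al. (2016) establishes the equivalence with all these uncertainties together, and the exact and efficient supervisors of that paper rest on it.

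The original proof follows pairs of vehicles through the intersection. In each direction, it treats controlled and uncontrolled partners separately and examines which vehicle goes first. To turn a schedule into an input, it makes every vehicle arrive exactly at its scheduled time. This step uses a path-connected input space and continuous dependence on the input. The same step appears in the extension to several conflict areas by Ahn and Del Vecchio (2016, Lemma 1), and its hypotheses are retained in Ahn and Del Vecchio (2018).

In this paper, we observe that punctual arrival is unnecessary. It suffices that a vehicle occupy the intersection only *within* its slot, and the definition of the scheduling parameters already supplies an input that achieves this. Both directions then follow from the fact that disjoint sets remain disjoint when they shrink. Reading a schedule off the entry times, and driving a finite slot with an input that minimizes the process time, are ideas of the earlier work. Our contribution is the argument by inclusion, together with the use of the deadline input for all remaining slots. These remove the analysis of pairs and the connectedness argument.

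Like Ahn et al. (2016), we consider order-preserving vehicles that never reverse and whose scheduling parameters exist. We make explicit their tacit condition that position estimates have no gaps, and we amend their convention for a vehicle initially waiting on the edge of the intersection. Their algorithms and approximation bounds are not revisited.

Section 2 describes the model, and Section 3 states the verification problem. Section 4 introduces the scheduling problem and proves the equivalence. Section 5 examines the hypotheses through three examples.

## 2 System Definition

### 2.1 Intersection model

There are $n$ vehicles, each on its own path. The intersection is a single conflict area, which covers a nonempty open interval $(\alpha_i,\beta_i)$ of the path of vehicle $i$. The vehicles are divided into a controlled set $\mathcal C$ and an uncontrolled set $\bar{\mathcal C}$.

### 2.2 Vehicle model

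The state $x_i=(y_i,v_i)$ consists of a position and a speed. For $j\in\mathcal C$ and $\gamma\in\bar{\mathcal C}$, it obeys

$$\dot x_j=F_j(x_j,u_j,d_j),\qquad \dot x_\gamma=F_\gamma(x_\gamma,w_\gamma,d_\gamma). \tag{1}$$

The supervisor selects the input signal $u_j$ from a nonempty set $\mathcal U_j$, on which we impose no topology. The disturbances $d_i$ and the driver-inputs $w_\gamma$ are unknown signals with given constant lower and upper bounds. Bounded measurement noise places each initial state in a given box $[x_i^a(0),x_i^b(0)]$.

The *uncertainty* $\xi_i$ of vehicle $i$ consists of its initial state, its disturbance and, if it is uncontrolled, its driver-input. The set $\Xi_i$ of these uncertainties has a least and a greatest element in the pointwise, componentwise order. The uncertainties of different vehicles may occur in any combination.

We write $y_i(t,u_i,\xi_i)$ for the position at time $t\ge0$. For an uncontrolled vehicle, the argument $u_i$ is void and may be omitted. The following properties are contained in Assumptions 1 and 2 of Ahn et al. (2016).

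**Assumption A.** If $\xi_i\le\xi_i'$, then $y_i(t,u_i,\xi_i)\le y_i(t,u_i,\xi_i')$.

**Assumption B.** The position $y_i(t,u_i,\xi_i)$ is non-decreasing in $t$.

### 2.3 The position estimation

The lower and upper position estimates are

$$y_i^a(t,u_i):=\min_{\xi_i\in\Xi_i}y_i(t,u_i,\xi_i),\qquad y_i^b(t,u_i):=\max_{\xi_i\in\Xi_i}y_i(t,u_i,\xi_i).$$

By Assumption A, they are the positions produced by the least and the greatest uncertainty. Hence they are continuous in $t$ and, by Assumption B, non-decreasing.

**Assumption C (no gaps).** Every point of $[y_i^a(t,u_i),y_i^b(t,u_i)]$ equals $y_i(t,u_i,\xi_i)$ for some $\xi_i\in\Xi_i$.

Since $\Xi_i$ is convex, this is automatic when solutions of (1) depend continuously on the uncertainty. Ahn et al. (2016) do not list the condition. They use it when they infer from safety that the lower estimate of one vehicle has left by the time the upper estimate of the next arrives. Example 2 shows that it cannot be dropped.

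## 3 Problem Statement

Only collisions that involve a controlled vehicle are counted. They form the open set

$$B:=\{\mathbf y:\ y_i\in(\alpha_i,\beta_i)\text{ and }y_j\in(\alpha_j,\beta_j)\text{ for some }j\in\mathcal C\text{ and }i\ne j\},$$

called the Bad set. An input $\mathbf u=(u_j)_{j\in\mathcal C}$ is *safe* if the vector of positions stays outside $B$ for all $t\ge0$ and all uncertainties.

**Problem 1 (Verification).** Given the model and the initial boxes, decide whether a safe input exists.

## 4 Exact solution

### 4.1 Inserted Idle-Time scheduling problem

**Definition 1.** Fix a vehicle $i$ and its input $u_i$. A time $t\ge0$ is

- an *entry time* if $y_i^b(t,u_i)=\alpha_i$, or if $t=0$ and $y_i^b(0)>\alpha_i$;
- an *exit time* if $y_i^a(t,u_i)=\beta_i$, or if $t=0$ and $y_i^a(0)>\beta_i$.

Let $E_i(u_i)$ be the last entry time and $L_i(u_i)$ the first exit time, with $L_i(u_i)=\infty$ if there is none.

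**Definition 2.** For $j\in\mathcal C$, the *release time* $R_j$ and the *deadline* $D_j$ are the smallest and the largest entry time over all inputs in $\mathcal U_j$. For $T\in[R_j,D_j]$, the *process time* is

$$P_j(T):=\min\{L_j(u_j)-T:\ u_j\in\mathcal U_j\text{ has }T\text{ as an entry time}\}, \tag{2}$$

where $\min\emptyset=\infty$. For $\gamma\in\bar{\mathcal C}$, the *idle-time* is the interval $(\bar R_\gamma,\bar P_\gamma):=(E_\gamma,L_\gamma)$.

We call the parameters *well defined* if every $E_i(u_i)$ exists and the extrema over nonempty sets in Definition 2 are attained. Ahn et al. (2016) likewise presuppose that their crossing times, minima and maxima exist.

These are the parameters of their Definition 2, whose special cases are absorbed by our clauses for $t=0$. Indeed, $y_j^b(0)>\alpha_j$ gives $R_j=D_j=0$, and $y_j^a(0)\ge\beta_j$ gives in addition $P_j(0)=0$. The idle-times behave in the same way. The only difference arises when an upper estimate starts exactly at $\alpha_i$ and can remain there. Their convention then forces entry at time $0$, which can make the equivalence false (Example 3). This case does not occur when $\dot y_i>0$, as in their simulation and experimental models.

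We call $S_j(T):=(T,\,T+P_j(T))$ a *slot* of vehicle $j$.

**Problem 2 (Inserted Idle-Time scheduling).** Given the model and the initial boxes, decide whether there is a schedule $(T_j)_{j\in\mathcal C}$ such that

$$R_j\le T_j\le D_j\qquad\text{for all }j\in\mathcal C, \tag{3}$$

$$S_i(T_i)\cap S_j(T_j)=\emptyset\qquad\text{for all distinct }i,j\in\mathcal C, \tag{4}$$

$$S_j(T_j)\cap(\bar R_\gamma,\bar P_\gamma)=\emptyset\qquad\text{for all }j\in\mathcal C,\ \gamma\in\bar{\mathcal C}. \tag{5}$$

### 4.2 Equivalence

Two decision problems are *equivalent* if each reduces to the other in polynomial time. Problems 1 and 2 take the same instances, so the identity map provides both reductions once their answers are shown to agree.

**Theorem 1.** *Suppose that Assumptions A–C hold and that the parameters of Definition 2 are well defined. Then Problems 1 and 2 have the same answer, and hence are equivalent.*

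*Proof.* By Assumption C, some uncertainty puts vehicle $i$ inside the intersection at time $t$ if and only if $y_i^b(t,u_i)>\alpha_i$ and $y_i^a(t,u_i)<\beta_i$. The estimates are continuous and non-decreasing, so for $t>0$ these inequalities say that $t$ belongs to the *occupancy interval*

$$O_i(u_i):=(E_i(u_i),L_i(u_i)).$$

Time $0$ can be ignored, because a trajectory starting in the open set $B$ stays there for a positive time. Since the uncertainties of different vehicles combine freely, $\mathbf u$ is safe if and only if

$$O_i(u_i)\cap O_j(u_j)=\emptyset\qquad\text{for all }j\in\mathcal C\text{ and }i\neq j.$$

As $O_\gamma=(\bar R_\gamma,\bar P_\gamma)$, these are conditions (4) and (5) with each slot $S_j(T_j)$ replaced by $O_j(u_j)$. Disjointness passes to subsets. It therefore suffices to prove the following two statements for each controlled vehicle $j$.

($\Rightarrow$) *For every $u_j$, there is $T\in[R_j,D_j]$ with $S_j(T)\subseteq O_j(u_j)$.*

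Take $T=E_j(u_j)$. This is an entry time, so it lies in $[R_j,D_j]$, and (2) gives $T+P_j(T)\le L_j(u_j)$.

($\Leftarrow$) *For every $T\in[R_j,D_j]$, there is $u_j$ with $O_j(u_j)\subseteq S_j(T)$.*

If $P_j(T)<\infty$, take a minimizer in (2). Then $E_j(u_j)\ge T$ and $L_j(u_j)=T+P_j(T)$. If $P_j(T)=\infty$, take an input with entry time $D_j$. Then $O_j(u_j)\subseteq(D_j,\infty)\subseteq(T,\infty)=S_j(T)$. $\qquad\blacksquare$

**Remark.** Vehicles that can wait forever may also be included. If an upper estimate never exceeds $\alpha_i$, count $\infty$ as an entry time, so that the occupancy interval is empty. When $D_j=\infty$, allow $T_j=\infty$, with $P_j(\infty):=\infty$ and an empty slot. Provided the extrema in Definition 2 are attained, the proof applies unchanged.

## 5 Examples

The first example lies outside the scope of the original theorem. The other two satisfy all four assumptions listed by Ahn et al. (2016) and explain our two adjustments to the statement.

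**Example 1 (disconnected inputs).** A controlled vehicle without uncertainty has just two inputs, which produce $y(t)=t$ and $y(t)=2t$. Its intersection is $(4,5)$, so $R=2$ and $D=4$. The value $T=3$ satisfies (3), although no input arrives at that time. Its slot is $(3,\infty)$, and the proof selects the slower input, whose occupancy interval $(4,5)$ lies within this slot.

**Example 2 (gaps in the estimate).** An uncontrolled vehicle obeys $\dot y=\lfloor v\rfloor$ and $\dot v=0$, with $y(0)=0$, $v(0)\in[1,2]$ and intersection $(4,5)$. Its position is either $t$ or $2t$, so Assumption C fails. Its idle-time is $(2,5)$, but it can be inside the intersection only during $(2,2.5)\cup(4,5)$.

Add a controlled vehicle with intersection $(3,4)$ and position $y(t)=t$ under every input. No collision is possible, yet its only slot, $(3,4)$, violates (5). Thus the two problems have different answers.

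**Example 3 (waiting on the edge).** Two controlled vehicles without uncertainty obey $\dot y_j=v_j$ and $\dot v_j=u_j-v_j$, with $u_j(t)\in[0,1]$. Both start at rest at $y_j=\alpha_j$. A safe input exists, since the second can wait until the first has crossed.

The original convention sets $R_j=D_j=0$ whenever $y_j^b(0)\ge\alpha_j$. Both slots then start at $0$ and have positive length, so (4) fails. Under Definition 1 and the Remark, the schedule $T_1=0$, $T_2=P_1(0)$ is feasible.

## 6 Conclusions

Under Assumptions A–C, and with well-defined parameters, robust verification at a single conflict area is equivalent to Inserted Idle-Time scheduling for a simple reason. Every occupancy interval of a controlled vehicle contains one of its slots, and every slot contains one of its occupancy intervals. The argument needs no crossing order and no topology on the inputs. It therefore also applies to vehicles restricted to a finite library of maneuvers.
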